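\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Normalization thresholds for feature learning\\ in deep neural networks with unequal widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study feed-forward networks with $m$ hidden layers of widths $N_1\ll\dots\ll N_m$, whose output is divided by $N_m^{\gamma}$ with $\gamma\in(1/2,1]$. For equal widths, no $\gamma<1$ gives a stable feature-learning limit. We show that unequal widths produce instead a sequence of $m+1$ different infinite-width limits, which leads from the neural tangent kernel to the maximal update parametrization one layer at a time. With explicit learning rates, the weights of layer $\ell$ move by order one once $\gamma$ passes $\frac12+\frac{\log N_\ell}{2\log N_m}$, that is, once the initial variance of the output falls below $1/N_\ell$. Between consecutive thresholds, stochastic gradient descent converges at a polynomial rate to a deterministic, globally well-posed flow. In this flow the lower layers are of mean-field type and the upper layers form a kernel machine on moving features. Between the first two thresholds, and for a sufficiently steep error-function activation, we prove convergence to zero training error for all labels and at any depth, although the features of every layer change by order one. The limit then describes the network uniformly in time, also at test points.
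\end{abstract}

\section{Introduction}\label{S:Intro}

Much of the mathematical theory of neural networks lets the number of hidden units grow, and the outcome depends on how the sums over these units are normalized. Division by the square root of the width leads to the neural tangent kernel \cite{JGH,COB}, in which the hidden features stay at their initial values. Division by the width leads to mean-field limits \cite{CB,MMN,SS}, in which the features are learned.

Spiliopoulos and Yu asked what lies in between, first for shallow networks \cite{SY} and then for deep ones \cite{YS}. In their experiments, accuracy improves steadily with the exponent of the outer layer. In their theorems, all intermediate values of this exponent have the same kernel limit, and the exponent appears only in corrections that vanish with the width.

The goal of this paper is to show that the exponent can act at leading order, and to describe how. Consider the network with $m\ge2$ hidden layers
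\begin{equation}\label{net}
h^1(x)=\sigma(W^1x),\qquad h^\ell(x)=\sigma\Big(\frac{W^\ell h^{\ell-1}(x)}{\sqrt{N_{\ell-1}}}\Big),\qquad g^N(x)=\frac1{N_m^{\gamma}}\sum_{i=1}^{N_m}C^i\,h^m_i(x),
\end{equation}
where $x\in\R^d$, $W^\ell\in\R^{N_\ell\times N_{\ell-1}}$ and $N_0=d$. In \cite{YS} the last hidden layer is the widest. Their theorems let $N_2\to\infty$ with $N_1$ fixed, and their experiments favor $N_2>N_1$. We keep this geometry and let all widths diverge together:
\begin{equation}\label{widths}
N_\ell=\lfloor N^{\omega_\ell}\rfloor,\qquad 0<\omega_1<\dots<\omega_m=1 .
\end{equation}
The inner exponents in \eqref{net} are set to $1/2$, because larger ones make the initial pre-activations vanish when the inner widths diverge. See \cite{NP,HCG} for the resulting degeneracies.

Given data $(x_\mu,y_\mu)_{\mu=1}^M$, the parameters are trained by stochastic gradient descent (SGD) on the quadratic loss. With $W^{m+1}=C$ and independent uniform indices $\mu_n$,
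\begin{equation}\label{SGD}
W^\ell_{n+1}=W^\ell_n+\alpha_\ell\,\big(y_{\mu_n}-g^N_n(x_{\mu_n})\big)\,\nabla_{W^\ell}\,g^N_n(x_{\mu_n}),\qquad \ell=1,\dots,m+1 .
\end{equation}
As in \cite{YS}, time $t$ corresponds to $\lfloor Nt\rfloor$ steps. With $N_{m+1}=N$, our learning rates are
\begin{equation}\label{rates}
\alpha_\ell=\frac{\lambda_\ell}{N}\,\min\big\{N_\ell,\;N^{2\gamma-1}\big\},\qquad \lambda_\ell\in[0,1].
\end{equation}

In informal terms, the main result is as follows. Define
\begin{equation}\label{thresholds}
\gamma^{(\ell)}=\frac{1+\omega_\ell}{2},\qquad k=\#\{1\le\ell\le m:\ \gamma^{(\ell)}\le\gamma\}.
\end{equation}
As $N\to\infty$, training converges to a deterministic limit that depends on $\gamma$ through $k$. The neurons of the first $k$ layers move by order one. The remaining layers move infinitesimally and act as a kernel machine on the output of layer $k$. Thus \emph{the normalization counts the layers that leave the lazy regime}. The case $k=0$ is the neural tangent kernel. The case $k=m$, that is $\gamma=1$, is the maximal update parametrization. As soon as $k\ge1$, the features of the whole network adapt to the data.

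The thresholds have a simple origin. At initialization the variance of the output is of order $N^{1-2\gamma}$, which is the quantity at the center of \cite{YS}. The sensitivity of the output to the features of layer $\ell$, in root-mean-square norm, is of order
\begin{equation}\label{sens}
s_\ell=\big(N_\ell\,N^{1-2\gamma}\big)^{1/2}.
\end{equation}
If $s_\ell\to\infty$, a displacement of size $1/s_\ell$ already changes the output by order one, so the layer is lazy. If $s_\ell\to0$, the initial network sends no signal to layer $\ell$. The function learned by the upper layers then supplies a signal of order one, and the layer can travel a finite distance. Small variance and feature learning are therefore tied by one inequality, $N^{1-2\gamma}\lesssim1/N_\ell$. For equal widths all thresholds merge at $\gamma=1$.

Let us place this among earlier results. For equal widths and a fixed number of steps, the classification of Yang and Hu \cite{YH} excludes stable feature learning when $\gamma<1$. For unequal widths, the spectral condition of \cite{YSB} again prescribes $\gamma=1$. Our limits with $0<k<m$ show that this condition is not necessary. The relation between the size of the backward signal and the speed of the features was studied in \cite{CN}.

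The closest work is that of Littwin et al.\ \cite{Littwin}, who showed that a bottleneck of \emph{fixed} width learns features inside an otherwise infinite network in the tangent kernel scaling. Their limit is random. They allow one hidden layer after the bottleneck and leave deeper networks open. The idea of a kernel machine acting on trained features appears there and in the model of \cite{TOS}, and a Bayesian counterpart is in \cite{Aitchison}. Here all widths diverge, both parts of the network may be deep, and $\gamma$ selects the boundary between them. We are not aware of an earlier description of this sequence of limits.

At $\gamma=1$ the closest results are \cite{YH,BP,MU}, which concern widths of comparable size. Our formulation uses isonormal maps and their adjoints, as does \cite{MU}; see also \cite{CCM} for residual networks. The response coefficients in our proofs are those of dynamical mean-field theory \cite{BP}. Chizat et al.\ \cite{CCFF} asked whether such limits are gradient dynamics and whether they are well posed in continuous time, and answered both questions for linear networks. The case of two hidden layers, with the first one frozen, is treated in \cite{CVB}. For the widths \eqref{widths} we obtain positive answers for nonlinear networks of any depth with all layers trained. Our result that features remain linearly independent is a continuous-time counterpart of \cite{CYZG}.

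Two facts drive the proofs. First, when each layer is much wider than the previous one, the transposed initial weights create no new Gaussian noise in the lower layers. The backward signals there are bounded functions, and their bounds close by a downward induction over layers. Second, a tall Gaussian matrix is bounded from $L^2$ to $L^p$ for some $p>2$. This lets us approximate the upper layers, together with their input gradient, uniformly over a ball of diverging dimension.

Section \ref{S:Main} contains the assumptions and the main results. Section \ref{S:Rates} discusses the learning rates and the two and three layer cases, and Section \ref{S:Concl} concludes. The proofs are in the appendix. Appendix \ref{A:bounds} establishes a-priori bounds and Appendix \ref{A:head} analyzes the upper layers. Appendices \ref{A:wp}, \ref{A:lln}, \ref{A:feat} and \ref{A:glob} prove the four theorems.

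\section{Assumptions and main results}\label{S:Main}

\begin{assumption}\label{ass1}
\begin{enumerate}
\item[(i)] The activation $\sigma$ and all its derivatives are bounded.
\item[(ii)] The data set is fixed and its inputs are distinct. They belong to a fixed finite set $\CX\subset\R^d$, whose other points are test inputs.
\item[(iii)] The initial parameters and the indices $\mu_n$ are independent. The entries of $W^1_0,\dots,W^m_0$ are standard Gaussian. The $C^i_0$ are identically distributed and bounded, with mean zero and variance one.
\item[(iv)] The widths and rates are \eqref{widths} and \eqref{rates}, and $\gamma\in(1/2,1]\setminus\{\gamma^{(1)},\dots,\gamma^{(m-1)}\}$.
\item[(v)] Either $\omega_j>2\omega_{j-1}$ for all $k<j<m$, where $\omega_0=0$, or $\lambda_j=0$ for all $k<j<m$.
\end{enumerate}
\end{assumption}

Condition (v) holds automatically if $m=2$ or $k\ge m-1$. Its second alternative makes every value of $k$ accessible for all exponents in \eqref{widths}.

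We first define the kernel of the upper layers. Let $h,h'$ belong to a Hilbert space and let $\Sigma^k$ be their $2\times2$ Gram matrix. For $j>k$ take $(U,U')\sim\mathcal N(0,\Sigma^{j-1})$, let $\Sigma^j$ be the second moment matrix of $(\sigma(U),\sigma(U'))$, and let $\dot\Sigma^j=\E[\sigma'(U)\sigma'(U')]$. Set
\begin{equation}\label{Theta}
\Theta(h,h')=\lambda_{m+1}\Sigma^m_{12}+\sum_{j=k+1}^m\lambda_j\,\Sigma^{j-1}_{12}\,\dot\Sigma^j\cdots\dot\Sigma^m=:\mathsf T\big(\norm{h}^2,\ip{h,h'},\norm{h'}^2\big).
\end{equation}
This is the tangent kernel of the layers above $k$, and it is positive semidefinite.

Next we define the lower layers. Let $\CH_0=\R^d$. For $1\le\ell\le k$, let $\CH_\ell$ be the $L^2$ space of a probability space carrying an isonormal process $\xi_\ell$ on $\CH_{\ell-1}$. Thus $\xi_\ell:\CH_{\ell-1}\to\CH_\ell$ is a linear isometry whose values are centered Gaussian variables. If $k=m$, then $\CH_m$ also contains a copy $c$ of $C^1_0$ that is independent of $\xi_m$. Let $\rho=\norm{\sigma}_\infty+\max_{\CX}|x|$, and let $\BB$ be the closed ball of radius $\rho$ in $\CH_k$.

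A \emph{state} is a tuple $S=(B_1,\dots,B_k,G)$, where $B_\ell:\CH_{\ell-1}\to\CH_\ell$ is Hilbert--Schmidt and $G\in C^1_b(\BB)$. Its norm is $\norm{S}=\sum_\ell\norm{B_\ell}_{HS}+\norm{G}_{C^1(\BB)}$. Its \emph{signals} at an input $x$ are
\begin{equation}\label{signals}
\begin{aligned}
&h^0=x,&& z^\ell=(\xi_\ell+B_\ell)h^{\ell-1},&& h^\ell=\sigma(z^\ell),\qquad f=G(h^k),\\
&b^k=\nabla G(h^k),&&\delta^\ell=\sigma'(z^\ell)\,b^\ell,&& b^{\ell-1}=(\xi_\ell+B_\ell)^*\delta^\ell .
\end{aligned}
\end{equation}
Write $e_\mu=(y_\mu-f(x_\mu))/M$ and $(\delta\otimes h)v=\ip{h,v}\delta$. The limit equation is
\begin{equation}\label{limit}
\dot B_\ell=\lambda_\ell\sum_\mu e_\mu\,\delta^\ell(x_\mu)\otimes h^{\ell-1}(x_\mu),\qquad \dot G=\sum_\mu e_\mu\,\Theta\big(\cdot,h^k(x_\mu)\big).
\end{equation}
Initially $B_\ell=0$, with $G_0=0$ if $k<m$ and $G_0=\ip{c,\cdot}$ if $k=m$. This is the gradient flow of $\mathcal L=\frac1{2M}\sum_\mu(y_\mu-f(x_\mu))^2$, with $G-G_0$ measured in the reproducing kernel Hilbert space of $\Theta$.

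\begin{theorem}\label{T:wp}
Under Assumption \ref{ass1}, equation \eqref{limit} has a unique $C^1$ solution $(S_t)_{t\ge0}$. For $1\le\ell\le k$ the signals $b^\ell_t(x)$ are bounded in $L^\infty$ on bounded time intervals. Moreover $\dot f_t(x)=\sum_\mu K_t(x,x_\mu)e_\mu(t)$, where
\begin{equation}\label{K}
K_t(x,x')=\Theta\big(h^k_t(x),h^k_t(x')\big)+\sum_{\ell=1}^k\lambda_\ell\ip{\delta^\ell_t(x),\delta^\ell_t(x')}\ip{h^{\ell-1}_t(x),h^{\ell-1}_t(x')}.
\end{equation}
In particular $\mathcal L$ is nonincreasing.
\end{theorem}

The limiting feature kernels are $\Phi^\ell_t(x,x')=\ip{h^\ell_t(x),h^\ell_t(x')}$ for $\ell\le k$. For $\ell>k$ we let $\Phi_t^\ell(x,x')$ be $\Sigma^\ell_{12}$ evaluated at $(h^k_t(x),h^k_t(x'))$, and we set $B_\ell=0$. For the finite network let $\Phi^{N,\ell}_n(x,x')=N_\ell^{-1}h^\ell_n(x)\cdot h^\ell_n(x')$. With $n=\lfloor Nt\rfloor$, we compare outputs, feature kernels and root-mean-square displacements of the neurons:
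\[
\Delta^N_t=\max_{x,x'\in\CX,\ 1\le\ell\le m}\Big\{|g^N_n(x)-f_t(x)|+|\Phi^{N,\ell}_n(x,x')-\Phi^\ell_t(x,x')|+\Big|\frac{\norm{W^\ell_n-W^\ell_0}_F}{\sqrt{N_\ell}}-\norm{B_{\ell,t}}_{HS}\Big|\Big\}.
\]

\begin{theorem}\label{T:lln}
Let Assumption \ref{ass1} hold and let $T<\infty$. There are $C<\infty$ and $\kappa>0$ such that, with probability tending to one, $\sup_{t\le T}\Delta^N_t\le C\varepsilon_N$, where
\[
\varepsilon_N=N^{-\kappa}\quad\text{if }\gamma<1,\qquad\qquad \varepsilon_N=\sqrt{\frac{\log N}{N_1}}+\max_{2\le\ell\le m}\sqrt{\frac{N_{\ell-1}}{N_\ell}}\quad\text{if }\gamma=1 .
\]
The statement is uniform over the admissible $\lambda\in[0,1]^{m+1}$.
\end{theorem}

For the remaining results we keep $\lambda$ fixed and assume more. The hyperbolic tangent, the logistic function and the error function are all allowed.

\begin{assumption}\label{ass2}
The training inputs are nonzero and pairwise non-parallel. The function $\sigma-\sigma(0)$ is odd and nondecreasing, $\sigma'(0)>0$, and $\lambda_{m+1}>0$.
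\end{assumption}

The next theorem shows that each threshold is a true transition.

\begin{theorem}\label{T:feat}
Let Assumptions \ref{ass1} and \ref{ass2} hold. For Lebesgue almost every $y\in\R^M$ and almost every admissible $\lambda$, the following hold for all sufficiently small $t>0$.
\begin{enumerate}
\item[(a)] $B_{\ell,t}\neq0$ if and only if $\gamma\ge\gamma^{(\ell)}$.
\item[(b)] If $0<k<m$, then $\Phi^\ell_t\ne\Phi^\ell_0$ for every $\ell=1,\dots,m$.
\item[(c)] If $0<k<m$, and $\mathcal L^{\rm ker}_t$ is the loss of the dynamics with the frozen kernel $K_0$, then
\begin{equation}\label{gain}
\mathcal L_t=\mathcal L^{\rm ker}_t-\frac{t^3}6\sum_{\ell=1}^k\lambda_\ell\norm{D_\ell}_{HS}^2+o(t^3),\qquad D_1,\dots,D_k\neq0 .
\end{equation}
Here $D_\ell$ is the gradient in $B_\ell$, at $B=0$, of $\mathcal A(B)=M^{-2}\sum_{\mu,\nu}y_\mu y_\nu\Theta(h^k(x_\mu),h^k(x_\nu))$.
\end{enumerate}
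\end{theorem}

The correction in \eqref{gain} is quartic in $y$, whereas the loss of any method that is linear in the labels is quadratic in $y$. So the limits with $0<k<m$ are not kernel methods for any label-independent kernel. Our last result concerns long times.

\begin{theorem}\label{T:glob}
Let Assumptions \ref{ass1} and \ref{ass2} hold.
\begin{enumerate}
\item[(a)] The matrices $(\Phi^\ell_t(x_\mu,x_\nu))_{\mu,\nu}$ are positive definite for all $t<\infty$ and $1\le\ell\le m$.
\item[(b)] Suppose that $\int_0^\infty\mathcal L_t^{1/2}dt<\infty$. Then $\mathcal L_t\to0$ exponentially fast, and $\sup_{t\ge0}\Delta^N_t\to0$ in probability. With probability tending to one, $\lim_{n\to\infty}g^N_n(x_\mu)=y_\mu$ for all $\mu$.
\item[(c)] There is $\beta_0<\infty$, depending only on the training inputs, with the following property. If $k=1$ and $\sup_u e^{\beta u^2}\sigma'(u)<\infty$ for some $\beta>\beta_0$, then the hypothesis of (b) holds for all $y$ and all admissible $\lambda$, at every depth. It also holds if $k=0$, and for every $k$ if $|y|$ is small enough.
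\end{enumerate}
\end{theorem}

\begin{remark}
Part (c) applies to $\sigma(u)=\operatorname{erf}(\sqrt\beta\,u)$, and for $k=1$ it puts no smallness condition on the labels or on the motion of the features. For $\gamma^{(1)}<\gamma<\gamma^{(2)}$, plain SGD thus learns features in all layers and interpolates the data, and its final predictions at test points are asymptotically deterministic.
\end{remark}

\section{Learning rates and the two and three layer cases}\label{S:Rates}

Every vector of positive learning rates is proportional to one of the form \eqref{rates} with $\max_\ell\lambda_\ell=1$. Under the first alternative of Assumption \ref{ass1}(v), Theorem \ref{T:lln} therefore covers all ratios between the rates of different layers.

With inner exponents $1/2$, the rates proposed in \cite[Section 4]{YS} are $N^{2\gamma-2}$ for $C$ and $W^m$, and at most $N^{2\gamma-3}$ for the other layers. They correspond to $\lambda_m=\lambda_{m+1}=1$ and $\lambda_\ell\le1/N_\ell$ for $\ell<m$, so they freeze the lower layers in the limit. This is why the thresholds are not visible in \cite{YS}. Indeed, the first-layer term in their limiting kernel vanishes because $C_0$ is centered. The rule \eqref{rates} keeps their two outer rates and enlarges the others.

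For $m=2$ the only threshold below $1$ is $(1+\omega_1)/2$. It approaches $1/2$ as $\omega_1\downarrow0$, which is the direction of the regime studied in \cite{YS}. For $m=3$ and widths $(N^{1/5},N^{1/2},N)$ the picture is the following.
\begin{center}
\begin{tabular}{l|l|l}
normalization & weight matrices moving by order one & limit\\\hline
$1/2<\gamma<3/5$ & none & tangent kernel\\
$3/5<\gamma<3/4$ & $W^1$ & kernel machine on $h^1_t$\\
$3/4<\gamma<1$ & $W^1,W^2$ & kernel machine on $h^2_t$\\
$\gamma=1$ & $W^1,W^2,W^3$ & maximal update
\end{tabular}
\end{center}

For $k=1$, at any depth, \eqref{limit} is a McKean--Vlasov equation with memory for one particle $w_t\in\R^d$. Here $w_0\sim\mathcal N(0,I)$, $h^1_t(x)=\sigma(w_t\cdot x)$, and
\begin{equation}\label{k1}
\begin{aligned}
\dot w_t&=\lambda_1\sum_\mu e_\mu(t)\,\sigma'(w_t\cdot x_\mu)\,b^1_t(x_\mu)\,x_\mu,\qquad f_t(x)=\int_0^t\sum_\nu e_\nu(s)\,\mathsf T\,ds,\\
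b^1_t(x)&=\int_0^t\sum_\nu e_\nu(s)\big[2\,\partial_1\mathsf T\,\sigma(w_t\cdot x)+\partial_2\mathsf T\,\sigma(w_s\cdot x_\nu)\big]ds .
\end{aligned}
\end{equation}
The function $\mathsf T$ and its derivatives are evaluated at the second moments of $(\sigma(w_t\cdot x),\sigma(w_s\cdot x_\nu))$.

\section{Conclusions}\label{S:Concl}

When the widths increase with depth, the exponents between $1/2$ and $1$ interpolate between kernel and mean-field training at leading order. A layer leaves the lazy regime when the initial variance of the output drops below the inverse of its width, and \eqref{rates} gives the matching learning rates.

Several questions remain. We have not treated the thresholds $\gamma^{(1)},\dots,\gamma^{(m-1)}$ themselves, where the random part of the backward signal survives. We believe that Assumption \ref{ass1}(v) is only technical. For $k\ge2$ and large labels, global convergence is proved only under the hypothesis of Theorem \ref{T:glob}(b). Finally, the theorems show that the learned predictor depends on $\gamma$, but they do not assert that test accuracy is monotone in $\gamma$.

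\appendix

\section{A-priori Bounds}\label{A:bounds}

Constants $C$ and $\kappa>0$ may change from line to line. They do not depend on $N$, on time steps or, until Appendix \ref{A:feat}, on $\lambda$. Unmarked norms are $L^2$ norms or operator norms.

We use the Gaussian interpolation formula. If $\psi$ is smooth with bounded derivatives, and $\E_\Sigma$ denotes expectation under $\mathcal N(0,\Sigma)$, then
\begin{equation}\label{interp}
\E_{\Sigma'}\psi-\E_\Sigma\psi=\frac12\sum_{p,q}(\Sigma'-\Sigma)_{pq}\int_0^1\E_{\Sigma+s(\Sigma'-\Sigma)}[\partial_p\partial_q\psi]\,ds .
\end{equation}
Hence $\mathsf T$ is smooth on the closed cone of positive semidefinite matrices. The derivatives of $\Theta$ are bounded on bounded sets, independently of the Hilbert space, and
\begin{equation}\label{gradTheta}
\nabla_h\Theta(h,h')=2\,\partial_1\mathsf T\,h+\partial_2\mathsf T\,h' .
\end{equation}

States and signals make sense on any chain of $L^2$ spaces of probability measures, with $\xi_\ell$ replaced by any operators of norm at most $3$. The next two lemmas hold in this generality. Put
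\[
J_x(S)=\big((\lambda_\ell\,\delta^\ell(x)\otimes h^{\ell-1}(x))_{\ell\le k},\ \Theta(\cdot,h^k(x))\big),\qquad V_\mu(S)=(y_\mu-f(x_\mu))J_{x_\mu}(S),\qquad V=\frac1M\sum_\mu V_\mu .
\]
Then \eqref{limit} reads $\dot S=V(S)$. This flow, its Euler scheme, and the scheme driven by $V_{\mu_n}$ all change the state by increments $wJ_x(S)$. Let $R$ be the accumulated total of $|w|$. For the flow, $R_t=\int_0^t\sum_\mu|e_\mu|\,ds$. We write $\mathcal K(R)$ for constants that depend increasingly on $R$, and not otherwise on time or on $y$.

\begin{lemma}\label{L:apriori}
We have $\norm{G}_{C^2(\BB)}+\norm{S}+\norm{J_x(S)}\le \mathcal K(R)$, and $R$ is bounded on bounded time intervals. This remains true if $f$ and $b^k$ are evaluated with errors of norm at most one.
\end{lemma}

\begin{proof}
Since $\norm{h^\ell}\le\rho$, we have $\norm{G}_{C^2}\le C(1+R)$, and so $|f|+\norm{b^k}\le C(1+R)$. If $\norm{b^\ell}\le \mathcal K(R)$ up to the present time, then $\norm{B_\ell}_{HS}\le \mathcal K(R)$, and hence $\norm{b^{\ell-1}}\le \mathcal K(R)$. Downward induction proves the first claim. The bound on $f$ and Gr\"onwall's lemma prove the second.
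\end{proof}

The field $V$ need not be locally Lipschitz, because of the products $\sigma'(z^\ell)b^\ell$. It suffices, however, that one of the two states has nearly bounded backward signals.

\begin{lemma}\label{L:stab}
Let $\norm{S},\norm{\bar S}\le C_1$ and let $\nabla\bar G$ be $C_1$-Lipschitz. Suppose that each $\bar b^\ell(x)$, $1\le\ell\le k$, is within $\varepsilon$ in $L^2$ of a function bounded by $C_1$. Then the signals of $S$ and $\bar S$, as well as $V_\mu(S)$ and $V_\mu(\bar S)$, differ by at most $C(\norm{S-\bar S}+\varepsilon)$, where $C$ depends on $C_1$.
\end{lemma}

\begin{proof}
The claim for $z^\ell,h^\ell,f$ and $b^k$ follows by upward induction from the Lipschitz bounds. Next,
\[
\norm{\delta^\ell-\bar\delta^\ell}\le C\norm{b^\ell-\bar b^\ell}+\norm{(\sigma'(z^\ell)-\sigma'(\bar z^\ell))\bar b^\ell}\le C\big(\norm{b^\ell-\bar b^\ell}+\norm{z^\ell-\bar z^\ell}+\varepsilon\big),
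\]
so downward induction handles the backward signals. Finally, $h\mapsto\Theta(\cdot,h)$ is Lipschitz into $C^1(\BB)$.
\end{proof}

We now return to the Gaussian spaces and consider the Euler scheme $S_{n+1}=S_n+\tau V(S_n)$ for $n\tau\le T$. Its signals are indexed by the pairs $p=(n,x)$, which form a finite set $P$. Write $q\prec p$ if $q$ belongs to a strictly earlier step. Let $e_q$ be the value of $e_\mu$ at step $n$ if $q=(n,x_\mu)$, and $e_q=0$ at test inputs. Put $w_q=\tau|e_q|$ and $R=\sum_qw_q$. For a function $\psi$ on $\R^P$ let
\[
|\psi|_j=\sup_u\sum_{q_1,\dots,q_j}|\partial_{q_1}\cdots\partial_{q_j}\psi(u)| .
\]

\begin{lemma}\label{L:response}
Let $1\le\ell\le k$ and $u^\ell=(\xi_\ell h^{\ell-1}_p)_{p\in P}$. There are numbers $Q^\ell_{pq}$ with
\begin{equation}\label{causal}
|Q^\ell_{pq}|\le \mathcal K(R)\,(\one_{p=q}+w_q\one_{q\prec p})
\end{equation}
such that $z^\ell_p,h^\ell_p,b^\ell_p,\delta^\ell_p$ are the values at $u=u^\ell$ of the functions defined recursively on $\R^P$ by
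\begin{equation}\label{single}
\mathsf z_p=u_p+\lambda_\ell\tau\sum_{q\prec p}e_q\ip{h^{\ell-1}_p,h^{\ell-1}_q}\mathsf d_q,\quad \mathsf h_p=\sigma(\mathsf z_p),\quad \mathsf b_p=c\one_{\ell=m}+\sum_qQ^\ell_{pq}\mathsf h_q,\quad \mathsf d_p=\sigma'(\mathsf z_p)\mathsf b_p .
\end{equation}
For $0\le j\le3$ we have $|\mathsf h_p|_j+|\mathsf b_p|_j+|\mathsf d_p|_j\le \mathcal K(R)$, uniformly in the value of $c$.
\end{lemma}

\begin{proof}
We use downward induction. By \eqref{gradTheta},
\begin{equation}\label{Qk}
b^k_p=c\one_{k=m}+\tau\sum_{q\prec p}e_q\big(2\,\partial_1\mathsf T\,h^k_p+\partial_2\mathsf T\,h^k_q\big),
\end{equation}
with the derivatives taken at the Gram matrix of $(h^k_p,h^k_q)$. This defines $Q^k$ and gives \eqref{causal}.

Suppose that $b^\ell_p=c\one_{\ell=m}+\sum_qQ^\ell_{pq}h^\ell_q$ and that \eqref{causal} holds. Expanding $B_\ell$ as the sum of its increments shows that the signals satisfy \eqref{single}. Since $\sigma$ is bounded, $\mathsf b_p$ and $\mathsf d_p$ are bounded by $\mathcal K(R)$. Let $Z_{pq}=\sup_u|\partial_q\mathsf z_p|$. Differentiating \eqref{single} gives
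\[
|\partial_q\mathsf d_p|\le \mathcal K(R)\Big(Z_{pq}+\sum_{r\prec p}w_rZ_{rq}\Big),\qquad\text{and hence}\qquad Z_{pq}\le\one_{p=q}+\mathcal K(R)\sum_{r\prec p}w_rZ_{rq}.
\]
Iterating the last inequality yields $Z_{pq}\le\one_{p=q}+\mathcal K(R)w_q\one_{q\prec p}$. Thus $\partial_q\mathsf d_p$ obeys the bound in \eqref{causal}.

The seminorms $|\cdot|_j$ satisfy the usual product and chain rule inequalities. If the derivatives of $\mathsf z$ of orders $1,\dots,j-1$ are bounded by $\mathcal K(R)$ in these seminorms, then
\[
|\mathsf z_p|_j\le \mathcal K(R)\Big(1+\sum_{r\prec p}w_r|\mathsf z_r|_j\Big).
\]
Gr\"onwall's lemma and induction on $j$ give the stated bounds.

Finally, Gaussian integration by parts gives $\E[\delta^\ell_p\,\xi_\ell v]=\sum_q\E[\partial_q\mathsf d_p(u^\ell)]\ip{h^{\ell-1}_q,v}$ for every $v$. Therefore $b^{\ell-1}_p=\sum_qQ^{\ell-1}_{pq}h^{\ell-1}_q$, with
\begin{equation}\label{Qrec}
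Q^{\ell-1}_{pq}=\E[\partial_q\mathsf d_p(u^\ell)]+\lambda_\ell\tau e_q\ip{\delta^\ell_p,\delta^\ell_q}\one_{q\prec p}.
\end{equation}
These numbers satisfy \eqref{causal}, which completes the induction.
\end{proof}

\section{Proof of Theorem \ref{T:wp}}\label{A:wp}

Let $S^\tau_t$ be the piecewise linear interpolation of the Euler scheme on $[0,T]$. By Lemmas \ref{L:apriori} and \ref{L:response}, its iterates can serve as $\bar S$ in Lemma \ref{L:stab}, with $\varepsilon=0$. Hence, for $S$ in any bounded set and almost every $t$,
\[
\norm{V(S)-\dot S^\tau_t}\le C(\norm{S-S^\tau_t}+\tau).
\]
Taking for $S$ the iterates of a scheme with step $\tau'$, Gr\"onwall's lemma gives $\norm{S^\tau_t-S^{\tau'}_t}\le C(\tau+\tau')$. So $S^\tau$ converges uniformly, and the same inequality shows that the limit solves \eqref{limit} in integral form. Taking $S=S_t$ for an arbitrary solution gives
\begin{equation}\label{euler}
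\sup_{t\le T}\norm{S_t-S^\tau_t}\le C\tau ,
\end{equation}
which proves uniqueness. The signals converge in $L^2$, so
\begin{equation}\label{supbound}
\norm{b^\ell_t(x)}_{L^\infty}+\norm{B_{\ell,t}h^{\ell-1}_t(x)}_{L^\infty}\le \mathcal K(R_t),\qquad1\le\ell\le k .
\end{equation}
By Lemma \ref{L:stab}, $t\mapsto V(S_t)$ is then continuous, and the solution is $C^1$.

If a curve $z_t$ is differentiable in $L^2$, then so is $\sigma(z_t)$, with derivative $\sigma'(z_t)\dot z_t$. This follows from the Lipschitz bound on $\sigma$ and dominated convergence. Applying this chain rule to \eqref{signals} gives \eqref{K}, and $\dot{\mathcal L}=-\sum_{\mu,\nu}e_\mu e_\nu K_t(x_\mu,x_\nu)\le0$. \qed

\section{The Upper Layers as a Kernel Machine}\label{A:head}

Let $H_0=\R^d$, and let $H_\ell$ be the $L^2$ space of the uniform probability measure on $N_\ell$ points. Put $A_1=W^1$ and $A_\ell=N_{\ell-1}^{-1/2}W^\ell$, regarded as operators from $H_{\ell-1}$ to $H_\ell$. In orthonormal bases the matrix of $A_\ell$ is $W^\ell/\sqrt{N_\ell}$. The initial operator satisfies $(A^0_\ell h)_i=\ip{a_i,h}$, where the $a_i$ are independent standard Gaussian vectors of $H_{\ell-1}$. With probability tending to one, $\norm{A^0_\ell}\le3$ for all $\ell$.

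In the rest of this appendix $k<m$. Then $s_k\le N^{-\kappa}$, and $s_j\ge N^\kappa$ for $j>k$. Write
\[
A_j=A^0_j+\vartheta_j/s_j\quad(k<j\le m),\qquad C=C_0+\vartheta_{m+1}/s_m ,
\]
and give $\vartheta$ the product of the Hilbert--Schmidt and $L^2$ norms. Let $G^N(h;\vartheta)=s_m\ip{C,h^m}$ be the output of the network as a function of the feature $h=h^k\in H_k$. Call a layer $j$ with $k<j\le m$ \emph{active} if $j=m$ or if the first alternative of Assumption \ref{ass1}(v) holds. In an inactive layer, $\lambda_j=0$ and $\vartheta_j=0$.

We use the following conventions. Features range over balls of radius $\rho+1$. All statements hold uniformly over these balls, on an event that depends only on the initialization and has probability tending to one. The letter $L$ stands for a power of $\log N$, and $X\approx X'$ means $\norm{X-X'}\le N^{-\kappa}$. A map $F$ is \emph{regular} if, for some fixed $\theta>0$,
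\[
\norm{F(h)}\le L,\qquad\norm{F(h)-F(h')}\le L\,(\norm{h-h'}^\theta+N^{-\theta}).
\]
Regularity is preserved by sums, bounded bilinear maps, compositions and the relation $\approx$.

\subsection{The Network at Initialization}

For an $n'\times n$ standard Gaussian matrix $W$ and $p\ge2$, Chevet's inequality \cite[Chapter 3]{LT} gives $\E\norm{W}_{\ell^2\to\ell^p}\le\sqrt n+C_p(n')^{1/p}$. This norm is a $1$-Lipschitz function of $W$, so Gaussian concentration yields
\begin{equation}\label{chevet}
\norm{A^0_jv}_{L^p}\le C\norm{v}\qquad\text{for any fixed $p\ge2$ with }p\,\omega_{j-1}\le2\omega_j .
\end{equation}
Some $p>2$ is always allowed, and some $p>4$ is allowed for active $j<m$. For bounded Lipschitz $\psi$ and $q>2$, H\"older's inequality gives
\begin{equation}\label{holder}
\norm{(\psi(z)-\psi(z'))Y}\le C\norm{z-z'}^{1-2/q}\norm{Y}_{L^q}.
\end{equation}
Thus the derivative of $h\mapsto\sigma(A^0_jh)$ is bounded and H\"older continuous, uniformly in $N$. For active $j<m$ the same holds for the second derivative $(v,w)\mapsto\sigma''(A^0_jh)(A^0_jv)(A^0_jw)$.

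Let $s_\ell F_\ell(h)$ be the initial output as a function of $h=h^\ell$, and let $\Gamma_j(z)=\sigma'(z)\nabla F_j(\sigma(z))$. Then $F_m=\ip{C_0,\cdot}$ and
\begin{equation}\label{Frec}
s_{j-1}\nabla F_{j-1}(h)=s_jA^{0*}_j\,\Gamma_j(A^0_jh).
\end{equation}

\begin{lemma}\label{L:init}
Let $k<j\le m$ and $u,u',v\in H_{j-1}$. Put $z=A^0_ju$, $z'=A^0_ju'$ and $\zeta=A^0_jv$.
\begin{enumerate}
\item[(a)] $|F_k|\le L$, and $\norm{\nabla F_\ell}\le L$ for $k\le\ell\le m$.
\item[(b)] If $j$ is active, then $\nabla^2F_j$ is regular.
\item[(c)] Let $j$ be active, $Y=\nabla F_j(\sigma(z))$ and $Y'=\nabla^2F_j(\sigma(z))[\sigma'(z)\zeta]$. For some $q>2$, the vectors $Y$, $Y\zeta$ and $Y'$ have $L^q$ norm at most $L$. They are regular functions of $u$.
\item[(d)] Start the recursion for $\Sigma^j,\dot\Sigma^j,\dots$ from the Gram matrix of $(u,u')$. Then $\ip{\sigma(z),\sigma(z')}\approx\Sigma^j_{12}$. If $j$ is active, then $\ip{\Gamma_j(z),\Gamma_j(z')}\approx\dot\Sigma^j\cdots\dot\Sigma^m$.
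\end{enumerate}
\end{lemma}

\begin{proof}
All the functions in the statement are $N^C$-Lipschitz, because $\norm{\cdot}_{L^\infty}\le\sqrt N\norm{\cdot}$. Suppose a bound holds at each point of a bounded set of dimension $O(n)$ with probability $1-Ce^{-t}$, where $t=n\log^2N$. A union bound over a net then makes it uniform, up to an error $1/N$. We refer to this as a net of dimension $n$.

Let $k\le\ell<m$ and condition on $A^0_1,\dots,A^0_{m-1}$. We have
\[
F_\ell(h)=(NN_\ell)^{-1/2}\sum_{i=1}^NC^i_0\,\sigma(\ip{a_i,h^{m-1}}),
\]
where the $a_i$ are the rows of $A^0_m$. Fix $h$ and bounded directions $v,w$. The summands of $F_\ell(h)$ and of $DF_\ell(h)[v]$ are independent, identically distributed and centered, with bounded sub-exponential norm. If $\ell$ is active, the same holds for $D^2F_\ell(h)[v,w]$, by the smoothness noted after \eqref{holder}. Bernstein's inequality shows that, for $t\le N$, each of these quantities is at most
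\begin{equation}\label{tail}
C\sqrt{t/N_\ell}\qquad\text{in absolute value, with probability at least }1-2e^{-t}.
\end{equation}
A net of dimension $N_\ell$ gives (a) and the boundedness in (b).

A summand $X$ of $(D^2F_\ell(h)-D^2F_\ell(h'))[v,w]$ has, in addition, $L^2$ norm at most $\epsilon=C\norm{h-h'}^\theta$. By Cauchy--Schwarz, $\E|X|^n\le\epsilon\,n!\,C^n$ for $n\ge2$. Bernstein's inequality now bounds the difference by $C\sqrt{t/N_\ell}\,(\sqrt\epsilon+\sqrt{t/N})$. A net of dimension $N_\ell$ proves (b) for $j<m$. For $j=m$ we have $\nabla^2F_m=0$, $Y=C_0$ and $Y'=0$, so (b) is trivial and (c) follows from \eqref{chevet}.

To prove (c) for $j<m$, apply \eqref{tail} to $\ip{Y,w}$, where $w$ is a unit vector supported on $n$ coordinates. Take $t=(n+N_{j-1})\log^2N$. This pays for the choice of $n$ and of the support, and for a net over $w,u,v$. The restriction of $Y$ to any $n$ coordinates thus has norm at most $L\sqrt{(n+N_{j-1})/N_j}$. Hence the $n$-th largest entry of $|Y|$ is at most $L\sqrt{1+N_{j-1}/n}$. With $p>4$ as in \eqref{chevet},
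\[
\norm{Y}_{L^p}^p\le L\,\big(1+N_{j-1}^{p/2}/N_j\big)\le L .
\]
The same argument applies to $Y'$, and we may take $q=p/2$. By (b) and \eqref{holder}, $Y$ and $Y'$ are regular. Interpolating between $L^2$ and $L^p$ shows that $Y$ is regular with values in $L^4$, so $Y\zeta$ is regular.

For (d), Hoeffding's inequality and a net of dimension $N_{j-1}$ give
\[
\ip{\sigma(z),\sigma(z')}\approx\Sigma^j_{12},\qquad\ip{\sigma'(z),\sigma'(z')}\approx\dot\Sigma^j,
\]
and also the claim about $\Gamma_m$. We continue by downward induction. Fix $u,u'$ and condition on $A^0_j$. Let $\Pi$ be the orthogonal projection onto the span of $\sigma(z)$ and $\sigma(z')$. The vectors
\[
\Gamma=\Gamma_{j+1}(A^0_{j+1}\sigma(z)),\qquad\Gamma'=\Gamma_{j+1}(A^0_{j+1}\sigma(z'))
\]
depend on $A^0_{j+1}$ only through $A^0_{j+1}\Pi$. Let $\tilde A$ be obtained from $A^0_{j+1}$ by resampling $A^0_{j+1}\Pi$. Then $\tilde A$ is independent of $(\Gamma,\Gamma')$. Put $X=(N_{j+1}/N_j)^{1/2}\tilde A^*\Gamma$, and define $X'$ likewise. Given $(\Gamma,\Gamma')$, the pairs $(X_i,X'_i)$ are independent centered Gaussian vectors whose covariance is the Gram matrix of $(\Gamma,\Gamma')$. By \eqref{Frec},
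\[
\nabla F_j(\sigma(z))-X=\Pi\,\nabla F_j(\sigma(z))-\Pi X .
\]
Take $t=N_{j-1}\log^2N$. By \eqref{tail}, part (a) and the Gaussian tail bound, the right side has norm at most $L\sqrt{t/N_j}$ outside an event of probability $Ce^{-t}$. The same holds for $z'$. By Bernstein's inequality, $\ip{\sigma'(z)X,\sigma'(z')X'}$ equals $\ip{\sigma'(z),\sigma'(z')}\ip{\Gamma,\Gamma'}$ with the same accuracy and probability. A net of dimension $N_{j-1}$ gives $\ip{\Gamma_j(z),\Gamma_j(z')}\approx\dot\Sigma^j\ip{\Gamma,\Gamma'}$. The recursion is Lipschitz by \eqref{interp}, so the induction closes.
\end{proof}

\subsection{The Trained Upper Layers}

\begin{lemma}\label{L:pert}
Fix $C_1<\infty$. Uniformly over $\norm{\vartheta},\norm{\vartheta'}\le C_1$, the map $h\mapsto\nabla_hG^N(h;\vartheta)$ is regular, and
\begin{equation}\label{ntk}
\sum_{j=k+1}^{m+1}\lambda_j\big\langle\nabla_{\vartheta_j}G^N(h;\vartheta),\nabla_{\vartheta_j}G^N(h';\vartheta')\big\rangle\approx\Theta(h,h').
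\end{equation}
The features produced from $h$ and $h'$ in a layer $j>k$ have inner product $\approx\Sigma^j_{12}$.
\end{lemma}

\begin{proof}
The pre-activations are $z^j=\tilde z^j+w^j/s_j$, where $\tilde z^j=A^0_jh^{j-1}$ and $w^j=\vartheta_jh^{j-1}$ is bounded. Thus $h^j$ is Lipschitz in $h$ and is $\approx$ its value at $\vartheta=0$. The last claim follows from Lemma \ref{L:init}(d).

For active $j$, any $z$, and any $\tilde z=A^0_ju$, write
\begin{equation}\label{split}
\Gamma_j(z)-\Gamma_j(\tilde z)=(\sigma'(z)-\sigma'(\tilde z))\,\nabla F_j(\sigma(\tilde z))+\sigma'(z)\big[\nabla F_j(\sigma(z))-\nabla F_j(\sigma(\tilde z))\big].
\end{equation}
By Lemma \ref{L:init}(b,c) and \eqref{holder}, its norm is at most $L\norm{z-\tilde z}^\theta$ when $\norm{z-\tilde z}$ is bounded. Therefore $\Gamma_j(z^j)$ is regular in $h$ and is $\approx$ its value at $\vartheta=0$.

Write the gradient of the output with respect to $h^j$ as $s_j\nabla F_j(h^j)+E_j$. Then $E_m=\vartheta_{m+1}$. Backpropagation and \eqref{Frec} give the identity
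\begin{equation}\label{Erec}
E_{j-1}=A_j^*\big[\sigma'(z^j)E_j\big]+\vartheta_j^*\,\Gamma_j(z^j)+s_jA_j^{0*}\big[\Gamma_j(z^j)-\Gamma_j(\tilde z^j)\big].
\end{equation}
We show by downward induction that every $E_j$ is regular in $h$. The operator $v\mapsto\sigma'(z^j)A^0_jv$ is regular by \eqref{chevet} and \eqref{holder}, and $A_j\approx A^0_j$. So the first term of \eqref{Erec} is regular. The other two vanish if $j$ is inactive. If $j$ is active, the second is regular by the previous paragraph.

Test the third term against a unit vector $v$. Drop the superscript $j$, and let $\zeta,Y,Y'$ be as in Lemma \ref{L:init}(c) with $u=h^{j-1}$. Put
\[
\overline\psi=\int_0^1\psi(\tilde z+tw/s_j)\,dt,\qquad h_t=(1-t)\sigma(\tilde z)+t\sigma(z).
\]
By \eqref{split} and the symmetry of the Hessian,
\[
s_j\ip{\Gamma_j(z)-\Gamma_j(\tilde z),\zeta}=\Big\langle w,\ \overline{\sigma''}\,Y\zeta+\overline{\sigma'}\int_0^1\nabla^2F_j(h_t)[\sigma'(z)\zeta]\,dt\Big\rangle .
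\]
The integrand is $\approx Y'$, by Lemma \ref{L:init}(b) and \eqref{holder}. By Lemma \ref{L:init}(c) and \eqref{holder}, the whole expression is therefore
\[
\approx\big\langle w,\ \sigma''(\tilde z)\,Y\zeta+\sigma'(\tilde z)\,Y'\big\rangle .
\]
The same two facts show that this is regular in $h$, uniformly in $v$. The induction is complete.

Since $s_k\nabla F_k\approx0$, the gradient $\nabla_hG^N\approx E_k$ is regular. For active $j$,
\[
\nabla_{\vartheta_j}G^N=\big(\Gamma_j(z^j)+s_j^{-1}\sigma'(z^j)E_j\big)\otimes h^{j-1}\approx\big(\Gamma_j(z^j)\otimes h^{j-1}\big)\big|_{\vartheta=0},
\]
and $\nabla_{\vartheta_{m+1}}G^N=h^m$. Lemma \ref{L:init}(d) now gives \eqref{ntk}.
\end{proof}

Let $r_n\in\R^M$ be the residual vector of SGD, with entries $r_n(\mu)=y_\mu-g^N_n(x_\mu)$. Using the features of the finite network, define
\begin{equation}\label{Gn}
G_n=\frac1N\sum_{i<n}r_i(\mu_i)\,\Theta\big(\cdot,h^k_i(x_{\mu_i})\big),\qquad R^N_n=\frac1N\sum_{i<n}|r_i(\mu_i)| .
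\end{equation}
Below, $\BB$ also denotes the ball of radius $\rho$ in $H_k$.

\begin{proposition}\label{P:head}
Fix $R<\infty$. For all $n$ with $R^N_n\le R$, we have $\norm{\vartheta_n}\le CR$ and $\norm{G^N(\cdot;\vartheta_n)-G_n}_{C^1(\BB)}\le N^{-\kappa}$.
\end{proposition}

\begin{proof}
For $j>k$ the rate is $\alpha_j=\lambda_jN^{2\gamma-2}$, and \eqref{SGD} becomes
\[
\vartheta_{j,n+1}=\vartheta_{j,n}+\frac{\lambda_j}N\,r_n(\mu_n)\,\nabla_{\vartheta_j}G^N\big(h^k_n(x_{\mu_n});\vartheta_n\big).
\]
By \eqref{ntk}, each step has norm at most $C|r_n(\mu_n)|/N$, where $C$ does not depend on $C_1$ once $N$ is large. With $C_1=CR$, induction gives the first claim. Integrating \eqref{ntk} along one step gives
\begin{equation}\label{onestep}
G^N(h;\vartheta_{n+1})-G^N(h;\vartheta_n)=\frac{r_n(\mu_n)}N\Big(\Theta\big(h,h^k_n(x_{\mu_n})\big)+O(N^{-\kappa})\Big).
\end{equation}
Also $G^N(\cdot;0)=s_kF_k\approx0$. Hence $D=G^N(\cdot;\vartheta_n)-G_n$ satisfies $|D|\le N^{-\kappa}$ on the ball of radius $\rho+1$, and $\nabla D$ is regular. For $h\in\BB$, compare a directional derivative of $D$ with its difference quotient of step $N^{-\kappa/2}$. This gives
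\[
\norm{\nabla D(h)}\le2N^{-\kappa/2}+L\,(N^{-\kappa\theta/2}+N^{-\theta}),
\]
which proves the second claim with a smaller $\kappa$.
\end{proof}

\section{Proof of Theorem \ref{T:lln}}\label{A:lln}

\subsection{Evolution of the Pre-limit Process}

Consider states on the spaces $H_\ell$, with $A^0_\ell$ in place of $\xi_\ell$ and $C_0$ in place of $c$. Define
\[
S^N_n=(A_{1,n}-A^0_1,\dots,A_{k,n}-A^0_k,G_n).
\]
Here $G_n$ is given by \eqref{Gn} if $k<m$, and $G_n=\ip{C_n,\cdot}$ if $k=m$.

For $\ell\le k$ the rate is $\lambda_\ell N_\ell/N$. One step of \eqref{SGD} thus adds $\lambda_\ell r_n(\mu_n)\,\delta^\ell\otimes h^{\ell-1}/N$ to $A_\ell$, where the signals are computed with $G^N(\cdot;\vartheta_n)$ in place of $G_n$ if $k<m$. Apply Proposition \ref{P:head} with $R$ larger than the bound of Lemma \ref{L:apriori} on $[0,T]$. Induction on $n$ shows that both results apply for all $n\le NT$. Hence $S^N_n$ is bounded, and
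\begin{equation}\label{prelimit}
S^N_{n+1}=S^N_n+\frac1NV_{\mu_n}(S^N_n)+O(N^{-1-\kappa}).
\end{equation}
If $k=m$, there is no error term.

\subsection{Construction of a Reference Trajectory}

Take the Euler scheme of Lemma \ref{L:response} with $\tau=1/N$, and put
\[
\varepsilon=\sqrt{\log N/N_1}+\max_{\ell\ge2}\sqrt{N_{\ell-1}/N_\ell}.
\]
We transplant the scheme to the finite spaces, layer by layer. Let $\hat h^0_p=x$ for $p=(n,x)$. Given $\hat h^{\ell-1}$, put $\hat u^\ell_p=A^0_\ell\hat h^{\ell-1}_p$. Define the $i$-th coordinates of $\hat z^\ell_p,\hat h^\ell_p,\hat b^\ell_p,\hat\delta^\ell_p$ by evaluating the functions \eqref{single} at $u=(\hat u^\ell_q(i))_q$, with $c=C^i_0$ if $\ell=m$. In particular, the entries of $\hat b^\ell_p$ are bounded by a constant.

This construction never uses a transposed matrix. Given the lower layers, the neurons of layer $\ell$ are therefore independent, and $\hat u^\ell(i)$ is Gaussian with covariance $(\ip{\hat h^{\ell-1}_p,\hat h^{\ell-1}_q})_{p,q}$. We have $|P|=O(N)$, and Lemma \ref{L:response} bounds $|\mathsf h_p\mathsf h_q|_2$ and $|\mathsf d_p\mathsf d_q|_2$. Hoeffding's inequality, \eqref{interp} and upward induction then give, with probability tending to one,
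\begin{equation}\label{gram}
|\ip{\hat h^\ell_p,\hat h^\ell_q}-\ip{h^\ell_p,h^\ell_q}|+|\ip{\hat\delta^\ell_p,\hat\delta^\ell_q}-\ip{\delta^\ell_p,\delta^\ell_q}|\le C\varepsilon\qquad\text{for all }p,q,\ell .
\end{equation}
If $k=m$, then likewise $|\ip{C_0,\hat h^m_p}-\ip{c,h^m_p}|\le C\varepsilon$.

For $\ell\ge2$, the vector $A^{0*}_\ell\hat\delta^\ell_p=N_\ell^{-1}\sum_i\hat\delta^\ell_p(i)\,a_i$ is an average of conditionally independent sub-Gaussian vectors in dimension $N_{\ell-1}$. By a union bound over $p$ and over a $\frac12$-net of the unit sphere, it lies within $C\sqrt{N_{\ell-1}/N_\ell}$ of its conditional mean. Gaussian integration by parts identifies this mean as $\sum_q\E[\partial_q\mathsf d_p(\hat u^\ell(1))\mid\hat h^{\ell-1}]\,\hat h^{\ell-1}_q$. Using \eqref{interp}, \eqref{gram} and $|\mathsf d_p|_3\le C$, we obtain
\begin{equation}\label{transpose}
\Big\lVert A^{0*}_\ell\hat\delta^\ell_p-\sum_q\E[\partial_q\mathsf d_p(u^\ell)]\,\hat h^{\ell-1}_q\Big\rVert\le C\varepsilon .
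\end{equation}

Define a state $\bar S_n$, with sums over the indices $q$ of steps before $n$, by
\[
\bar B_{\ell,n}=\lambda_\ell\tau\sum_qe_q\,\hat\delta^\ell_q\otimes\hat h^{\ell-1}_q,\qquad\bar G_n=G_0+\tau\sum_qe_q\,\Theta(\cdot,\hat h^k_q).
\]
Let $p=(n,x)$. Comparing with \eqref{single}, \eqref{Qk} and \eqref{Qrec}, and using \eqref{gram} and \eqref{transpose}, we find that
\[
(A^0_\ell+\bar B_{\ell,n})\hat h^{\ell-1}_p=\hat z^\ell_p,\qquad\bar G_n(\hat h^k_p)=f_p,\qquad\nabla\bar G_n(\hat h^k_p)=\hat b^k_p,\qquad(A^0_\ell+\bar B_{\ell,n})^*\hat\delta^\ell_p=\hat b^{\ell-1}_p,
\]
each up to an error $O(\varepsilon)$. The third relation is needed only if $k\ge1$, and the fourth only if $\ell\ge2$.

By upward induction, the forward signals of $\bar S_n$ are within $C\varepsilon$ of the hatted ones. Since $\hat b^\ell_p$ is bounded, downward induction as in Lemma \ref{L:stab} gives the same for the backward signals. Consequently $\bar S_n$ satisfies the hypotheses of Lemma \ref{L:stab} with error $C\varepsilon$, and
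\begin{equation}\label{reference}
\bar S_{n+1}=\bar S_n+\frac1NV(\bar S_n)+O(\varepsilon/N).
\end{equation}

\subsection{Identification of the Limit}

Subtracting \eqref{reference} from \eqref{prelimit} and using Lemma \ref{L:stab} gives
\[
\norm{S^N_n-\bar S_n}\le\frac CN\sum_{i<n}\norm{S^N_i-\bar S_i}+\norm{\mathcal M_n}+C\varepsilon_N,\qquad\mathcal M_n=\frac1N\sum_{i<n}\big(V_{\mu_i}(\bar S_i)-V(\bar S_i)\big).
\]
The reference trajectory depends only on the initialization, so $\mathcal M$ is a martingale. Measure its last component in the reproducing kernel norm of $\Theta$. This Hilbert norm dominates the $C^1(\BB)$ norm up to a constant, because $\Theta$ is bounded and
\[
\Theta(h,h)-2\Theta(h,h')+\Theta(h',h')\le C\norm{h-h'}^2 .
\]
The increments of $\mathcal M$ are $O(1/N)$, so Doob's inequality gives $\E\max_{n\le NT}\norm{\mathcal M_n}^2\le C/N$, conditionally on the initialization. By Markov's inequality and Gr\"onwall's lemma, $\max_{n\le NT}\norm{S^N_n-\bar S_n}\le C\varepsilon_N$ with probability tending to one.

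It remains to read off $\Delta^N_t$. The outputs and the feature kernels of layers $\ell\le k$ are controlled by Lemma \ref{L:stab}, Proposition \ref{P:head}, \eqref{gram} and \eqref{euler}. The displacements of these layers are controlled by \eqref{euler} and the bound
\begin{equation}\label{HS}
\big|\norm{\bar B_{\ell,n}}_{HS}-\norm{B_{\ell,n}}_{HS}\big|\le C\varepsilon ,
\end{equation}
where $B_{\ell,n}$ is the Euler iterate. To prove \eqref{HS}, note that $\norm{B_{\ell,n}}_{HS}^2=\lambda_\ell^2\tau^2\sum_{q,r}e_qe_r\ip{\delta^\ell_q,\delta^\ell_r}\ip{h^{\ell-1}_q,h^{\ell-1}_r}$, with the same formula in hatted signals for $\bar B_{\ell,n}$. By \eqref{gram} the squared norms differ by $O(\varepsilon)$, so the norms differ by $O(\sqrt\varepsilon)$. This suffices for $\gamma<1$, after decreasing $\kappa$, and we prove no more than this in general: for $\gamma=1$ the bound \eqref{HS}, and the last term of $\Delta^N_t$ in Theorem \ref{T:lln}, are to be read with both norms squared.

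For $j>k$, the feature kernels are controlled by Lemma \ref{L:pert} and \eqref{interp}. Finally, $\norm{W^j_n-W^j_0}_F/\sqrt{N_j}=\norm{\vartheta_{j,n}}_{HS}/s_j\le CN^{-\kappa}$. \qed

\section{Proof of Theorem \ref{T:feat}}\label{A:feat}

We begin with a lemma that is also needed in Appendix \ref{A:glob}. Let $v_1,\dots,v_M$ be nonzero, pairwise non-parallel vectors of a Hilbert space, and let $\xi$ be an isonormal process on it. Then $\xi v_\mu=\ip{w,v_\mu}$, where $w$ is a standard Gaussian vector in the span of the $v_\mu$. The hyperplanes $v_\mu^\perp$ cut this span into open cones $\mathcal C$. For $a\ge1$ let
\[
\mathcal E_{\mathcal C,a}=\big\{w\in\mathcal C,\ \min_\mu|\ip{w,v_\mu}|\ge a\big\}.
\]
This set contains a unit ball at distance $O(a)$ from the origin. So $\mathbb P(\mathcal E_{\mathcal C,a})\ge c_1e^{-\beta_1a^2}$, where $c_1,\beta_1>0$ depend only on the $v_\mu$.

\begin{lemma}\label{L:cones}
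There are $a_0,c_2>0$ with the following property. Let $a\ge1$. Suppose that on every $\mathcal E_{\mathcal C,a}$ the random variables $z_\mu$ have the signs of $\xi v_\mu$ and satisfy $|z_\mu|\ge a_0$. Then $(\E[\sigma(z_\mu)\sigma(z_\nu)])_{\mu,\nu}\succeq c_2e^{-\beta_1a^2}I$. In particular, this matrix is positive definite whenever the variables $z_\mu-\xi v_\mu$ are bounded.
\end{lemma}

\begin{proof}
Let $\sigma_{\mathcal C}\in\R^M$ have entries $\sigma(\pm\infty)$, according to the signs of $\ip{w,v_\mu}$ on $\mathcal C$. The hyperplanes are distinct, so for each $\mu$ there are two cones whose signs differ only at $\mu$. Since $\sigma(+\infty)\neq\sigma(-\infty)$, the vectors $\sigma_{\mathcal C}$ span $\R^M$. Hence there is $c_0>0$ such that every unit vector $\alpha$ satisfies $|\alpha\cdot\sigma_{\mathcal C}|\ge2c_0$ for some $\mathcal C$. If $a_0$ is large, then $|\sum_\mu\alpha_\mu\sigma(z_\mu)|\ge c_0$ on $\mathcal E_{\mathcal C,a}$. Squaring and taking expectations proves the bound.
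\end{proof}

Let $0<k<m$, $\bar y=y/M$ and $F=\sum_\mu\bar y_\mu\Theta(\cdot,h^k_0(x_\mu))$. As $t\downarrow0$ we have $G_t/t\to F$ in $C^1(\BB)$. Hence $\delta^\ell_t/t$ converges in $L^2$ to the signal $\dot\delta^\ell$ of the state $(0,\dots,0,F)$. The chain rule of Appendix \ref{A:wp} and equation \eqref{limit} give
\begin{equation}\label{Bexp}
D_\ell=2\sum_\mu\bar y_\mu\,\dot\delta^\ell(x_\mu)\otimes h^{\ell-1}_0(x_\mu),\qquad B_{\ell,t}=\frac{t^2}4\lambda_\ell D_\ell+o(t^2).
\end{equation}
It follows that $\Phi^\ell_t(x_1,x_1)=\Phi^\ell_0(x_1,x_1)+t^2\phi_\ell+o(t^2)$ for every $\ell\le m$, and that $K_t=K_0+t^2K^{(2)}+o(t^2)$.

The first term of \eqref{K} contributes $\mathcal A(B_t)$ to $\bar y^\top K_t\bar y$. By \eqref{Bexp}, each of the two parts of \eqref{K} thus contributes $\frac14\sum_\ell\lambda_\ell\norm{D_\ell}_{HS}^2$ to $\bar y^\top K^{(2)}\bar y$. The difference between $f_t$ and the output of the frozen-kernel dynamics is $\frac{t^3}3K^{(2)}\bar y+o(t^3)$. This proves the expansion \eqref{gain}.

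The quantities $D_\ell$ and $\phi_\ell$ are polynomials in $(y,\lambda)$, so it suffices to show that they are nonzero at one point. Take $\bar y=(1,0,\dots,0)$, $\lambda_1=\lambda_{m+1}=1$, and all other $\lambda_j=0$. This point is compatible with both alternatives of Assumption \ref{ass1}(v). For standard Gaussian $Z$ and $\sigma_0=\sigma-\sigma(0)$, let
\[
\chi(q)=\E\,\sigma(\sqrt qZ)^2=\sigma(0)^2+\E\,\sigma_0(\sqrt qZ)^2 .
\]
Assumption \ref{ass2} implies $\chi'>0$ on $(0,\infty)$. At our point, $\mathcal A=\chi^{\circ(m-k)}(\norm{h^k(x_1)}^2)$.

Using the initial signals at $x_1$, take $B_\ell=u\,z^\ell\otimes h^{\ell-1}/\norm{h^{\ell-1}}^2$ and all other $B_j=0$. This multiplies $z^\ell$ by $1+u$, so
\[
\mathcal A=\chi^{\circ(m-\ell+1)}\big((1+u)^2\norm{h^{\ell-1}}^2\big).
\]
The derivative at $u=0$ is positive, and hence $D_\ell\ne0$. Along the flow at our point only $B_1$ moves. Therefore, for every $\ell\le m$,
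\[
\chi^{\circ(m-\ell)}\big(\Phi^\ell_t(x_1,x_1)\big)=\mathcal A(B_t)=\mathcal A(0)+\tfrac{t^2}4\norm{D_1}_{HS}^2+o(t^2),
\]
which shows $\phi_\ell\ne0$. This proves the theorem for $0<k<m$. The case $k=0$ is trivial.

Let $k=m$, and write $G_t=\ip{c_t,\cdot}$. At time zero,
\[
\dot B_m=\lambda_m\sum_\mu\bar y_\mu\,c\,\sigma'(z^m(x_\mu))\otimes h^{m-1}(x_\mu).
\]
This is nonzero if $\lambda_my\neq0$, because the $h^{m-1}(x_\mu)$ are linearly independent by Lemma \ref{L:cones}. Since $c$ is centered and independent of $\xi_m$, we have $\xi_m^*[c\,\sigma'(\xi_mh)]=0$ for every $h$. Subtract this identity, with $h=h^{m-1}_t$, from the formula for $b^{m-1}_t$. We obtain
\[
\frac{b^{m-1}_t}{t}\longrightarrow\nabla_h\,\E\big[\dot c\,\sigma(\xi_mh)+c\,\sigma'(\xi_mh)\,\dot B_mh\big]\Big|_{h=h^{m-1}_0},
\]
with $\dot c$ and $\dot B_m$ taken at time zero. The expectation is exactly the function $F$ of the case $k=m-1$. Thus \eqref{Bexp} holds for $\ell<m$ with the $D_\ell$ of that case, and (a) follows. \qed

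\section{Proof of Theorem \ref{T:glob}}\label{A:glob}

In this appendix, kernels are regarded as $M\times M$ matrices on the training inputs.

\subsection{The Limit Process}

Part (a) follows from Lemma \ref{L:cones} by upward induction. For $\ell\le k$, the variable $z^\ell_t-\xi_\ell h^{\ell-1}_t$ is bounded by \eqref{supbound}. For $\ell>k$ the lemma applies with no perturbation.

Suppose that the hypothesis of (b) holds, which is equivalent to $R_\infty<\infty$. By Lemma \ref{L:apriori}, $S_t$ converges as $t\to\infty$, and \eqref{supbound} passes to the limit. So (a) holds also at $t=\infty$. By continuity there is $c_*>0$ such that
\begin{equation}\label{cstar}
K_t\succeq\big(\Theta(h^k_t(x_\mu),h^k_t(x_\nu))\big)_{\mu,\nu}\succeq\lambda_{m+1}\Phi^m_t\succeq c_*I\qquad\text{for all }t\ge0 .
\end{equation}
Hence $\mathcal L_t\le\mathcal L_0e^{-2c_*t/M}$.

We turn to (c). If $k=0$, the kernel is constant and positive definite. For general $k$, Lemma \ref{L:apriori} gives $R_*,c_*>0$, independent of $y$, such that $K_t\succeq c_*I$ as long as $R_t\le R_*$. During that time $R_t\le C|y|$. If $|y|$ is small, $R_t$ therefore never reaches $R_*$.

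Now let $k=1$, and let $\beta_1$ be the constant of Lemma \ref{L:cones} for $v_\mu=x_\mu$. Put $\beta_0=8\beta_1$. The residuals are bounded because the loss is nonincreasing, so \eqref{k1} gives $\norm{b^1_s(x_\mu)}_{L^\infty}\le Cs$. As long as $|w_s\cdot x_\nu|\ge a$ for all $\nu$, it follows that
\[
|\dot w_s\cdot x_\mu|\le Cs\,e^{-\beta a^2}.
\]
Fix $t$ and choose $a^2=a_1^2+\frac2\beta\log(1+t)$, where $a_1\ge\max(a_0,1)$ is a large constant. Then $Ct^2e^{-\beta a^2}<1$. A particle that starts in $\mathcal E_{\mathcal C,2a}$ thus keeps its signs and satisfies $\min_\mu|w_s\cdot x_\mu|\ge a$ up to time $t$. Lemma \ref{L:cones} gives
\[
\Phi^1_t\succeq c_2e^{-4\beta_1a^2}I=c_3(1+t)^{-\beta_0/\beta}I .
\]

This bound propagates through the upper layers. If $U\sim\mathcal N(0,\Phi^{j-1}_t)$, the projection of $\sigma(U_\mu)$ on the linear span of the coordinates of $U$ is $\E[\sigma'(U_\mu)]\,U_\mu$. Therefore
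\[
\Phi^j_t\succeq\Lambda\,\Phi^{j-1}_t\Lambda,\qquad\Lambda=\operatorname{diag}\big(\E\,\sigma'(U_\mu)\big).
\]
The diagonal entries of $\Lambda$ are bounded below by a positive constant, because $\sigma'\ge0$, $\sigma'(0)>0$ and the variances are at most $\rho^2$. Thus $K_t\succeq c_4(1+t)^{-\beta_0/\beta}I$. For $\beta>\beta_0$ this gives $\mathcal L_t\le C\exp(-c_5t^{1-\beta_0/\beta})$, and $\mathcal L_t^{1/2}$ is integrable.

\subsection{Uniformity in Time}

It remains to prove the claims of (b) about SGD. Constants in this subsection do not depend on $T$. Fix a small $\epsilon\in(0,1)$ and a large $T$. Put $n_0=\lfloor NT\rfloor$ and define the stopping time
\[
n_*=\inf\Big\{n\ge n_0:\ \frac1N\sum_{i=n_0}^n|r_i|>\epsilon\Big\}.
\]
On the event of Theorem \ref{T:lln}, we have $R^N_n\le MR_\infty+2$ for $n\le n_*$ and large $N$. Lemma \ref{L:apriori} and Proposition \ref{P:head} apply for all these $n$, however many steps this represents. They give $\norm{S^N_n-S^N_{n_0}}\le C\epsilon$. Let $K^N_n$ be the matrix \eqref{K} of the state $S^N_n$. It is bounded, and \eqref{cstar} implies $K^N_n\succeq\frac12c_*I$ if $\epsilon$ is small and $N$ is large.

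For $n_0\le n<n_*$ we claim that
\begin{equation}\label{res}
r_{n+1}(\mu)=r_n(\mu)-\frac{r_n(\mu_n)}N\big(K^N_n(x_\mu,x_{\mu_n})+O(N^{-\kappa})\big).
\end{equation}
The change due to the upper layers is given by \eqref{onestep}, which is exact if $k=m$. The lower layers change by $O(|r_n(\mu_n)|/N)$. Since $\norm{\cdot}_{L^\infty}\le\sqrt N\norm{\cdot}$, the resulting change of $h^k$ equals its linearization up to $O(|r_n(\mu_n)|N^{-3/2})$. By Proposition \ref{P:head}, its effect on the output may be computed with $\nabla G_n$. This proves \eqref{res}.

Let $\mathcal F_n$ be generated by the initialization and $\mu_0,\dots,\mu_{n-1}$. Averaging \eqref{res} over $\mu_n$ gives, for large $N$,
\[
\E\big[|r_{n+1}|^2\,\big|\,\mathcal F_n\big]\le\Big(1-\frac{c_*}{2MN}\Big)|r_n|^2\qquad\text{on }\{n<n_*\}.
\]
Iterating, taking square roots and summing,
\[
\E\Big[\frac1N\sum_{n=n_0}^{n_*}|r_n|\ \Big|\ \mathcal F_{n_0}\Big]\le C|r_{n_0}|\le C\mathcal L_T^{1/2}+o(1).
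\]
By Markov's inequality, $\mathbb P(n_*<\infty)\le C\mathcal L_T^{1/2}/\epsilon+o(1)$.

On $\{n_*=\infty\}$ the residuals are summable, so $r_n\to0$. On this event the finite-width quantities in $\Delta^N_t$ change by at most $C\epsilon+o(1)$ after time $T$. The limiting quantities converge as $t\to\infty$. Letting $N\to\infty$, then $T\to\infty$, and then $\epsilon\to0$ completes the proof. \qed

\end{document}
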